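# Switching Finite Ensembles of Nanomagnetic Particles with a Uniform Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of $N\ge3$ ferromagnetic particles in a heat bath when all particles feel the same exterior field. For positive damping and temperature, feedback steers the ensemble arbitrarily close to every constant target profile. We determine, for fixed $N$, how the minimal quadratic cost of a bit pattern vanishes with the weight $\lambda$ of the field energy. If the minority of the pattern consists of $k\ge3$ spins, the cost has exact order $\lambda^{1/(4k-6)}$ for a terminal penalty, and $\lambda^{1/(4k-4)}$ when a running penalty is added. We find the exact order also for $k\le1$, and the order up to a logarithmic factor for $k=2$. The exponents do not depend on exchange or anisotropy. For even $N\ge6$, no constant target has a cost of larger order than a balanced pattern.

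## 1. Introduction

We consider $N\ge3$ magnetizations $\mathbf m=(m_1,\dots,m_N)$ with values in $\mathcal M=(\mathbb S^2)^N$, driven by one exterior field $u:[0,T]\times\Omega\to\mathbb R^3$. The field is the same for all particles, as it is when its source is much larger than the ensemble. We ask whether such a field can write a prescribed bit on each particle, and at what price. The $i$-th spin is subject to

- the torque $\Sigma(m_i)u=m_i\times u-\alpha\,m_i\times(m_i\times u)$ of the field, with damping $\alpha$;
- an internal torque $-b_i(\mathbf m)$, where $\mathbf b=(b_1,\dots,b_N)$ is any smooth tangent vector field on $\mathcal M$; exchange, anisotropy and stray field give $b_i=\Sigma(m_i)(\mathbf Q\mathbf m)_i$ for a symmetric matrix $\mathbf Q$;
- thermal noise of intensity $\nu$, given by independent $\mathbb R^3$-valued Wiener processes $W_i$.

The resulting stochastic Landau–Lifshitz–Gilbert system is
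$$dm_i=\big(\Sigma(m_i)u-b_i(\mathbf m)\big)dt+\nu\,m_i\times\circ\,dW_i\qquad(1\le i\le N).\tag{1.1}$$
For a target $\widetilde{\mathbf m}\in\mathcal M$ we put $\rho(\mathbf m)=\|\mathbf m-\widetilde{\mathbf m}\|^2$. A control is a progressively measurable process $u$, on a given stochastic basis, with finite energy $\mathcal E=\mathbb E\int_0^T|u|^2dt$.

**Problem 1.1.** Let $\alpha,\nu,T>0$, $\delta\ge0$ and $\mathbf m(0)\in\mathcal M$ be given. Find the behavior, as $\lambda\to0$, of
$$V_\lambda=\inf_u\ \mathbb E\Big[\int_0^T\Big(\delta\rho(\mathbf m(t))+\frac\lambda2|u(t)|^2\Big)dt+\frac12\rho(\mathbf m(T))\Big]$$
subject to (1.1).

The problem with a separate field for each particle was studied by Dunst and Prohl [8]. Jensen, Majee, Prohl and Schellnegger [11] solved it by a Hopf–Cole transformation. For $\delta=0$, their Feynman–Kac formula and the positivity of the transition density give a value of order $\lambda\log(1/\lambda)$ for every target. A uniform field has only three components. It acts on the spins by a common Möbius transformation [9], and therefore cannot change their cross-ratios; the same obstruction is known for identical phase oscillators [13].

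Deterministic results on magnetic switching concern one particle [3], a localized field [1], or ensembles whose members have different parameters [6, 12]. That randomness can distinguish identical systems under a common input is known from broadcast control [5] and from populations of Markov decision processes [7]. It has also been used to steer nanorobots [10]. Our controls share this idea. We know of no earlier work on Problem 1.1, or on the energy needed to use thermal noise in this way.

We call $\widetilde{\mathbf m}$ a *bit pattern* if all $\widetilde m_i\in\{\mathbf e,-\mathbf e\}$ for a unit vector $\mathbf e$, and we let $k\le N/2$ be the number of spins in the smaller class. Define $\gamma$ by the following table.

| | $\delta=0$ | $\delta>0$ |
|---|---|---|
| $k\le1$ | $1/2$ | $1/3$ |
| $k\ge2$ | $1/(4k-6)$ | $1/(4k-4)$ |

In this work we prove that, for small $\lambda$ and uniformly in the initial state,
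$$c\,\lambda^\gamma\le V_\lambda\le C\lambda^\gamma\qquad(k\ne2).$$
For $k=2$ the upper bound has an additional logarithmic factor. The lower bounds are in Theorem 3.3, and the upper bounds in Theorem 4.5. In Theorem 5.1 we show that $V_\lambda\to0$ for *every* target, and that for even $N\ge6$ the balanced patterns have the largest order of cost. The constants depend on $N$. The field is not bounded a priori, and it may use the states of all spins.

The exponent has a simple interpretation. A strong field presses the spins into a small cap, where the noise reshuffles them quickly. To write a pattern with squared error $q$, one waits until the $k$ minority spins happen to form a cluster of relative size $q$, and then reverses the field. For $k\ge3$ this takes about $n=q^{4-2k}$ reshufflings, each of which uses a fixed amount of $\int|u|\,dt$. They must fit into the last $q$ units of time, since the noise would otherwise blur the result. The energy is thus $n^2/q$, and balancing $\lambda n^2/q$ against $q$ gives $\gamma=1/(4k-6)$. The lower bound shows that no other feedback does better.

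## 2. The stochastic Landau–Lifshitz–Gilbert equation in a uniform field

Constants $c,C>0$ and symbols $O(\cdot)$ may depend on $N,T,\alpha,\nu,\delta,\mathbf b,\widetilde{\mathbf m}$, but not on the initial state or the control. We write $\nabla$ and $\Delta$ for the gradient and the Laplace–Beltrami operator on $\mathcal M$. A subscript restricts them to the indicated spins.

Equation (1.1) has a unique strong solution for each control [11, Section 2]. Its generator is
$$\mathcal A^uf=\frac{\nu^2}2\Delta f-\mathbf b\cdot\nabla f+X_uf,\qquad X_uf=\sum_i\Sigma(m_i)u\cdot\nabla_if.$$
The nonlinear term in the Bellman equation is $\frac1{2\lambda}|\sum_i\Sigma(m_i)^\top\nabla_iV|^2$. This quadratic form has rank at most three, so the Hopf–Cole transformation does not remove it. We work with test functions instead.

By Girsanov's theorem, the law of $\mathbf m$ is absolutely continuous with respect to that of $N$ independent Brownian motions on $\mathbb S^2$. Hence no two spins meet at a positive time. Let $f$ be bounded above and smooth where the spins are distinct, and suppose that $\mathcal A^uf\ge f_1-f_2$ with $f_1,f_2\ge0$. Itô's formula, localization and Fatou's lemma give
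$$\mathbb E\int_s^tf_1\le\mathbb Ef(\mathbf m(t))-\mathbb Ef(\mathbf m(s))+\mathbb E\int_s^tf_2\qquad(0<s<t),\tag{2.1}$$
provided that $f(\mathbf m(s))$ and $\int_s^tf_2$ are integrable.

The function $a=m_i\cdot m_j$ satisfies $\Delta_ia=-2a$, $|\nabla_ia|^2=1-a^2$ and $X_ua=\alpha(1-a)\,u\cdot(m_i+m_j)$. For $r=|m_i-m_j|$ this gives
$$X_u\log r=-\frac\alpha2u\cdot(m_i+m_j),\qquad\Delta_i\log r=-\frac12,\qquad|\nabla_i\log r|^2=\frac1{r^2}-\frac14.\tag{2.2}$$
For $0<\sigma\le1$ and $g=r^2/(r^2+\sigma)$ we also obtain
$$\mathcal A^u\log(r^2+\sigma)=\frac{4\nu^2\sigma}{(r^2+\sigma)^2}+O(\sigma^{-1/2}+\alpha|u|),\tag{2.3}$$
$$\mathcal A^ug=\frac{4\nu^2}\sigma(1-g)^2(1-2g)+O(\sigma^{-1/2}+\alpha|u|).\tag{2.4}$$

We measure the size of a set $I$ of at least two spins by
$$r_I^2=\sum_{\{i,j\}\subset I}|m_i-m_j|^2,\qquad y_I=\log r_I.$$
Then $\Delta r_I^2=4|I|(|I|-1)-4r_I^2$. The gradient $\nabla_ir_I^2$ is the tangential part of $2\sum_{j\in I}(m_i-m_j)$. The squared lengths of these vectors sum to $4|I|r_I^2$, and their normal parts are $O(r_I^2)$. Therefore
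$$|\nabla y_I|^2=\frac{|I|}{r_I^2}+O(1),\qquad\Delta y_I=(2|I|-4)|\nabla y_I|^2+O(1),\qquad X_uy_I=-\alpha\,u\cdot\hat m_I,\tag{2.5}$$
where $\hat m_I$ is a convex combination of the $m_i$, $i\in I$.

Damping makes the whole Möbius group available to the controller.

**Lemma 2.1.** Let $\mathcal K$ be a compact set of Möbius transformations of $\mathbb S^2$. For $\Gamma\in\mathcal K$ and $0<\tau\le1$ there is a deterministic control on $[0,\tau]$ such that
$$|u|\le C_{\mathcal K}/\tau,\qquad\mathbb E|m_i(\tau)-\Gamma(m_i(0))|^2\le C_{\mathcal K}\tau\quad(1\le i\le N).$$

*Proof.* Regard $w\mapsto m\times w$ as multiplication by $\mathrm i$ in the tangent plane at $m$. The conformal vector fields form the complex Lie algebra $\mathfrak k\oplus\mathrm i\mathfrak k$, where $\mathfrak k=[\mathfrak k,\mathfrak k]$ consists of the rotation fields $m\mapsto m\times u$. The control fields fill $(1-\alpha\mathrm i)\mathfrak k$, and their brackets span $(1-\alpha\mathrm i)^2\mathfrak k$. Since $1-\alpha\mathrm i$ is not real, these two spaces together span the whole algebra.

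By the Chow–Rashevskii theorem [2, Chapter 3], a bracket-generating distribution on a connected manifold defines a finite and continuous distance. Hence $\Gamma=\Gamma_\tau$ for a flow $\Gamma_t$ of $\dot m=\Sigma(m)u$ with $|u|\le C_{\mathcal K}/\tau$. By (2.2), $f(t)=\mathbb E|m_i(t)-\Gamma_t(m_i(0))|^2$ satisfies $f'\le2\alpha|u|f+C$. Gronwall's lemma completes the proof. ∎

## 3. Lower bounds for the value function

Let $\widetilde{\mathbf m}$ be a bit pattern with classes $A$ and $B$, where $|B|=k\le|A|$. Put $p=2k-4$. We say that a control has *accuracy* $q$ if
$$\mathbb E\rho(\mathbf m(T))\le q\quad(\text{when }\delta=0),\qquad\mathbb E\int_0^T\rho(\mathbf m(t))\,dt\le q\quad(\text{when }\delta>0).$$

### 3.1. Test functions

**Lemma 3.1.** Suppose that for all small $\sigma$ there are a function $g$, smooth where the spins are distinct, and a process $R\ge0$ such that
$$0\le g\le C\min(1,\rho/\sigma),\qquad\mathcal A^ug\ge\sigma^{-1}(c-Cg)-R.\tag{3.1}$$
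Then there is a constant $K$ such that, for small $q$ and $\sigma=Kq$, accuracy $q$ implies
$$\mathbb E\int_{T-\sigma}^TR\,dt\ge c'\quad(\delta=0),\qquad\mathbb E\int_{T/2}^TR\,dt\ge\frac{c'}q\quad(\delta>0).$$

*Proof.* For $\delta=0$, apply (2.1) to $e^{C(t-T)/\sigma}g$ on $[T-\sigma,T]$. This gives
$$c''-\mathbb E\int_{T-\sigma}^TR\,dt\le\mathbb Eg(\mathbf m(T))\le C/K.$$
For $\delta>0$, apply (2.1) to $g$ on $[T/2,T]$. This gives $\sigma^{-1}(cT/2-C/K)\le C+\mathbb E\int_{T/2}^TR\,dt$. In both cases we choose $K$ large. ∎

### 3.2. Cross-ratios

Let $k\ge3$. For $\iota=(i,i',j,j')$ with $i\ne i'$ in $B$ and $j\ne j'$ in $A$, define
$$\chi_\iota=\frac{|m_i-m_{i'}|\,|m_j-m_{j'}|}{|m_i-m_j|\,|m_{i'}-m_{j'}|},\qquad\chi=\Big(\sum_\iota\chi_\iota^2\Big)^{1/2},\qquad\ell=\log\chi.$$
If $\rho\le1/4$, the denominators are at least one, so $\chi\le C\rho$. The next lemma gives a bound on the drift of $\ell$ that no field can change.

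**Lemma 3.2.** There is $\chi_0>0$ such that, wherever the spins are distinct and $\chi\le\chi_0$,
$$\frac c\chi\le|\nabla\ell|^2\le C(r_A^{-2}+r_B^{-2}),\qquad\mathcal A^u\ell\ge\frac{\nu^2}2\big(p-C\sqrt\chi\big)|\nabla\ell|^2\quad\text{for all }u.$$

*Proof.* *Step 1: invariance.* Each of the four spins in $\chi_\iota$ occurs once in the numerator and once in the denominator. By (2.2), $X_u\log\chi_\iota=0$, and $\log\chi_\iota$ is harmonic in each spin. Hence $X_u\ell=0$. With the weights $\pi_\iota=\chi_\iota^2/\chi^2$ we have, for $I\in\{A,B\}$,
$$\nabla_I\ell=\sum_\iota\pi_\iota\nabla_I\log\chi_\iota,\qquad\Delta_I\ell=2\sum_\iota\pi_\iota|\nabla_I\log\chi_\iota|^2-2|\nabla_I\ell|^2\ge0.\tag{3.2}$$

*Step 2: one class is small.* Let $d=\min_{i\in B,\,j\in A}|m_i-m_j|$ and $r=\min(r_A,r_B)$. Take a pair $i,j$ that attains $d$. Let $m_{i'}$ and $m_{j'}$ be farthest from $m_i$ and $m_j$ within their classes. This choice of $\iota$ shows that
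$$\chi\ge\frac{c\,r_Ar_B}{d(d+r_A+r_B)}\ge c\,\frac rd\,\min\Big(1,\frac{\max(r_A,r_B)}d\Big).\tag{3.3}$$
For small $\chi_0$ we conclude that $r\le d$ and $r/d\le C\sqrt\chi$.

*Step 3: a class with $r_I\le d$.* By symmetry we may take $I=B$ in this step, without using $|B|\le|A|$. Changing $i$ or $i'$ changes the denominator of $\chi_\iota$ by a factor $1+O(r_I/d)$. Hence
$$\sum_{j,j'}\pi_\iota=\frac{|m_i-m_{i'}|^2}{2r_I^2}\Big(1+O\Big(\frac{r_I}d\Big)\Big),\qquad\nabla_I\log\chi_\iota=\nabla\log|m_i-m_{i'}|+O\Big(\frac1d\Big).$$
Together with (2.2), this gives
$$\nabla_I\ell=\nabla y_I+O\Big(\frac1d\Big),\qquad\sum_\iota\pi_\iota|\nabla_I\log\chi_\iota|^2=\frac{|I|(|I|-1)}{r_I^2}+O\Big(\frac1{dr_I}\Big).$$
By (2.5) and (3.2),
$$|\nabla_I\ell|^2=\frac{|I|}{r_I^2}+O\Big(\frac1{dr_I}\Big),\qquad\Delta_I\ell=(2|I|-4)|\nabla_I\ell|^2+O\Big(\frac1{dr_I}\Big).$$

*Step 4: a class with $r_I>d$.* By symmetry take $I=A$. Then $r=r_B$, and (3.3) gives $\chi\ge cr/d$. Thus
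$$\frac{\pi_\iota}{|m_j-m_{j'}|}\le\frac{\chi_\iota}{\chi|m_j-m_{j'}|}\le\frac r{d^2\chi}\le\frac Cd.$$
So $|\nabla_I\ell|\le C/d$, while $\Delta_I\ell\ge0$ by (3.2).

*Step 5: conclusion.* Adding the two classes, we find for small $\chi_0$ that
$$cr^{-2}\le|\nabla\ell|^2\le Cr^{-2},\qquad\Delta\ell\ge p|\nabla\ell|^2-\frac C{dr}.$$
Also $|\mathbf b\cdot\nabla\ell|\le C/r\le C/(dr)$. By Step 2, $1/(dr)\le C\sqrt\chi\,|\nabla\ell|^2$ and $r^2\le C\chi$. The assertions follow. ∎

### 3.3. The energy of an accurate control

**Theorem 3.3.** Let $N\ge3$ and $\alpha,\nu>0$, and let $\widetilde{\mathbf m}$ be a bit pattern. For small $q$, every control of accuracy $q$ satisfies $\mathcal E\ge c\,q^{1-1/\gamma}$. Consequently, $V_\lambda\ge c\lambda^\gamma$ for small $\lambda$.

*Proof.* The second assertion follows from the first with $q=\lambda^\gamma$. Indeed, a control either fails to have accuracy $q$, or it satisfies $\lambda\mathcal E\ge cq$.

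*Step 1: $k\le1$, or $k=2$ and $\delta=0$.* Since $N\ge3$, two spins have the same target. For this pair, take $g$ from (2.4). Then $g\le2\rho/\sigma$ and $(1-g)^2(1-2g)\ge1-4g$. So (3.1) holds with $R=C\alpha|u|$. Lemma 3.1 and the Cauchy–Schwarz inequality give $\mathcal E\ge c/q$ for $\delta=0$, and $\mathcal E\ge c/q^2$ for $\delta>0$.

*Step 2: $k=2$ and $\delta>0$.* Let $I\subset A$ be a pair, and put $\Pi=r_Ir_B\le\rho$. By (2.2),
$$\Delta\log\Pi=-2,\qquad|\nabla\log\Pi|^2\ge\frac4\Pi-1,\qquad|X_u\log\Pi|\le C|u|\sqrt\rho.$$
The last bound holds because the four targets sum to zero. Moreover, $|\nabla\Pi|\le C(r_I+r_B)\le C\sqrt\rho$. The function $f=\log(1+\Pi/\sigma)$ is convex in $\log\Pi$, and so
$$\mathcal A^uf\ge\frac c\sigma\mathbf 1_{\{\Pi\le\sigma\}}-C\Big(1+\frac{\sqrt\rho}\sigma+|u|\sqrt\rho\Big).$$
Take $\sigma=4q/T$. By Markov's inequality, the expected time in $[T/2,T]$ with $\Pi\le\sigma$ is at least $T/4$. Hence (2.1) gives
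$$c/q\le\log(1/q)+q^{-1/2}+\sqrt{q\mathcal E},$$
and therefore $\mathcal E\ge cq^{-3}$.

*Step 3: a test function for $k\ge3$.* Let $\psi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $(0,\chi_0/2]$ and to $0$ on $[\chi_0,\infty)$. Define $g=G(\ell)$ by $G(-\infty)=0$ and
$$G'(\ell)=\psi(\chi)\,e^{K_0\sqrt\chi}\frac s{(1+s)^{p+1}},\qquad s=\frac\chi\sigma.$$
Since $p>0$, the function $g$ lies between two constant multiples of $\min(1,s)$. In particular, $g\le C\min(1,\rho/\sigma)$.

We take $K_0/2$ to be the constant in the drift bound of Lemma 3.2. Then
$$G''+\Big(p-\frac{K_0}2\sqrt\chi\Big)G'=\frac{p+1}{1+s}\,G'+O(\sigma^p),$$
where the error comes from $\psi'$ and vanishes outside $\chi_0/2\le\chi\le\chi_0$. By Lemma 3.2, $\mathcal A^ug\ge c/\sigma$ where $\chi\le\sigma$. Elsewhere we have $g\ge c$ and $\mathcal A^ug\ge-R$, with
$$R=C\sigma^p(r_A^{-2}+r_B^{-2}).$$
Thus (3.1) holds.

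*Step 4: the field must pay for $R$.* For $|I|\ge3$, (2.5) gives
$$\mathcal A^uy_I\ge cr_I^{-2}-C-\alpha\,u\cdot\hat m_I,\qquad\mathcal A^ur_I\ge cr_I^{-1}-C-C|u|.\tag{3.4}$$
The second inequality implies $\mathbb E\int_0^Tr_I^{-1}dt\le C(1+\sqrt{\mathcal E})$.

Let $t_1=T-\sigma$ if $\delta=0$, and $t_1=T/2$ if $\delta>0$. By averaging over $[t_1-\sigma,t_1]$ and by Jensen's inequality, there is a time $t_0$ in this interval with
$$-\mathbb E(y_A+y_B)(t_0)\le C\log\frac{2+\mathcal E}\sigma.$$
Apply (2.1) to $y_A+y_B$ on $[t_0,T]$. Since $|\hat m_A+\hat m_B|\le2\sqrt\rho$, the first inequality in (3.4) yields
$$\mathbb E\int_{t_1}^T(r_A^{-2}+r_B^{-2})\,dt\le C\log\frac{2+\mathcal E}\sigma+C\,\mathbb E\int_{t_1-\sigma}^T|u|\sqrt\rho\,dt.\tag{3.5}$$

Take $\sigma=Kq$ as in Lemma 3.1. The last term of (3.5) is at most $C\sqrt{q\mathcal E}$: for $\delta=0$ because the interval has length $2\sigma$, and for $\delta>0$ because of the accuracy. We may assume $\mathcal E\le q^{-2p-3}$, so the logarithm is $O(\log(1/q))$. By Lemma 3.1, the left side is at least $cq^{-p}$ for $\delta=0$, and at least $cq^{-p-1}$ for $\delta>0$. Hence $\mathcal E\ge cq^{-2p-1}$ and $\mathcal E\ge cq^{-2p-3}$, respectively. Since $p=2k-4$, this is the assertion. ∎

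## 4. Feedback controls for bit patterns

An *axial* field is one of the form $u=-(v/\alpha)\,m_1$ with a scalar $v$. It exerts no torque on the first spin. For $j\ne1$ put
$$x_j=\frac12\log\frac{1-m_1\cdot m_j}{1+m_1\cdot m_j}.$$
The identities of Section 2 show that, for an axial field,
$$X_u(m_1\cdot m_j)=-v\big(1-(m_1\cdot m_j)^2\big),\qquad X_ux_j=v,\qquad\Delta x_j=0,\qquad|\nabla x_j|^2=2\cosh^2x_j.\tag{4.1}$$
Thus an axial field dilates the ensemble about $m_1$ at the rate $v$.

### 4.1. At most one reversed spin

**Lemma 4.1.** Let $a=m_i\cdot\mathbf e$ or $a=\pm m_1\cdot m_j$, and put $F=(1-a)/(1+a+\sigma)$. If $\sigma$ is small and $X_ua=3\nu^2\sigma^{-1}(1-a^2)$, then
$$\mathcal A^uF\le-\frac{\nu^2}{2\sigma}F+C.$$
If this condition holds on $[0,t]$, then $\mathbb E(1-a(t))\le6\sigma^{-1}e^{-\nu^2t/(2\sigma)}+C\sigma$.

*Proof.* We have $\Delta a=-2\kappa a$ and $|\nabla a|^2=\kappa(1-a^2)$ with $\kappa\in\{1,2\}$. Put $w=1+a$ and $f=(w+\sigma)^{-1}$, so that $F=(1-a)f=(2+\sigma)f-1$. Then
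$$\frac{\nu^2}2\Delta f+X_uf\le\frac{\kappa\nu^2}2\Big[wf^2-\frac{(1-a)f^3}\sigma(3w^2+2w\sigma+\sigma^2)\Big]\le\frac{\kappa\nu^2}2\Big[f-\frac F\sigma\Big].$$
Since $f\le\min(\sigma^{-1},1+F)$, we also have $|\nabla F|\le Cf\sqrt F\le C(1+F/\sqrt\sigma)$. Therefore
$$\mathcal A^uF\le-\nu^2F/\sigma+C(1+F/\sqrt\sigma),$$
which proves the first claim. The second follows from $1-a\le3F\le6/\sigma$ and Gronwall's lemma. ∎

**Proposition 4.2.** If $k\le1$, then $V_\lambda\le C\lambda^\gamma$ for small $\lambda$.

*Proof.* *Step 1: a stationary feedback.* For small $\sigma$ we construct a smooth feedback with $|u|\le C/\sigma$ and a function $\Psi_\sigma$ such that
$$\mathcal A^u\Psi_\sigma\le-\frac{\nu^2}{4\sigma}\Psi_\sigma+C,\qquad c\rho\le\Psi_\sigma\le\frac C\sigma,\qquad-\frac{\Psi_\sigma}\sigma\le\partial_\sigma\Psi_\sigma\le0.\tag{4.2}$$

For $k=0$, let all targets be $\mathbf e$. Take $u=3\nu^2\mathbf e/(\alpha\sigma)$, and add the functions $F$ for $a=m_i\cdot\mathbf e$.

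For $k=1$, let $\widetilde m_1=\mathbf e$ and $\widetilde m_j=-\mathbf e$ for $j\ge2$. Let $F_1$ belong to $a=m_1\cdot\mathbf e$, and $F_j$ to $a=-m_1\cdot m_j$. To the axial field with $v=3\nu^2/\sigma$ we add the field $u_\perp\perp m_1$ defined by
$$\Sigma(m_1)u_\perp=3\nu^2\sigma^{-1}\big(\mathbf e-(\mathbf e\cdot m_1)m_1\big).$$
Then $|u_\perp|\le C\sqrt{F_1}/\sigma$, and Lemma 4.1 applies to $F_1$. It applies to $F_j$ up to the term $X_{u_\perp}F_j$. In the notation of that lemma,
$$|X_{u_\perp}F_j|\le C|u_\perp|\,w\sqrt{(1-a)w}\,f^2\le\frac C\sigma\sqrt{F_1F_j}.$$
By Young's inequality, $\Psi_\sigma=KF_1+\sum_{j\ge2}F_j$ satisfies (4.2) for large $K$.

*Step 2: $\delta=0$.* Use the feedback with $\sigma(t)=q+\eta(T-t)$, for a small constant $\eta\le\nu^2/12$. By (4.2), $f(t)=\mathbb E\Psi_{\sigma(t)}(\mathbf m(t))$ satisfies $f'\le-2\eta f/\sigma+C$. For large $K$, the function $K\sigma(t)$ is a supersolution that dominates $f(0)$. Hence $\mathbb E\rho(\mathbf m(T))\le Cq$. Also $\mathcal E\le C/q$, and we take $q=\lambda^{1/2}$.

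*Step 3: $\delta>0$.* Use $\sigma=q^{3/2}$ on $[0,q]$, and $\sigma=q$ afterwards. By (4.2), $\mathbb E\rho(\mathbf m(t))\le Cq$ for $t\ge q$. Also $\mathcal E\le C/q^2$, and we take $q=\lambda^{1/3}$. ∎

### 4.2. Repeated attempts

Let $n=n(q)\ge1$. We call a target *$n$-writable* if there are $C,\pi_0>0$ with the following property. For all small $q$, all $\tau\in[q^3,q]$ and all initial states, there are a control and a stopping time $\theta\le C\tau$ such that
$$\mathbb E\int_0^\theta|u|^2dt\le\frac{Cn^2}\tau,\qquad\mathbb P\big(\rho(\mathbf m(\theta))\le Cq\big)\ge\pi_0.\tag{4.3}$$
The control is required to depend measurably on the initial state. To ensure this, we take every state-dependent transformation in Lemma 2.1 from a finite $\sqrt q$-net of the relevant compact set.

**Lemma 4.3.** For an $n$-writable target and small $q$,
$$V_\lambda\le C(q+\lambda n^2q^{-1})\quad(\delta=0),\qquad V_\lambda\le C(q+\lambda n^2q^{-3})\quad(\delta>0).$$

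*Proof.* We may assume $\pi_0<1$. Let $\vartheta=\sqrt{1-\pi_0}$ and $\tau\in\{q,q^2\}$. Run (4.3) with the parameters $\tau_j=\vartheta^j\tau$, $j=0,1,\dots$, until the first success, or until $\vartheta^{2j}<q$. All parameters that are used lie in $[q^3,q]$.

Attempt $j$ is made with probability at most $\vartheta^{2j}$. So the procedure takes time at most $C\tau$, and its energy is at most $\sum_j\vartheta^{2j}Cn^2/\tau_j\le Cn^2/\tau$. It fails with probability at most $q$. Afterwards we switch the field off. Since $|\mathcal A^0\rho|\le C$, the expectation of $\rho$ stays below $Cq$ for a further time of order $q$.

For $\delta=0$, run the procedure once, with $\tau=q$, starting at time $T-Cq$. For $\delta>0$, divide $[0,T]$ into periods of length between $q$ and $2q$. Run the procedure with $\tau=q^2$ at the start of each period. The runs occupy a total time of at most $Cq$, and their total energy is at most $Cn^2/q^3$. ∎

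### 4.3. An algorithm to write a bit pattern

Let $k\ge2$ and $1\in B$. The target is $\mathbf e$ on $B$ and $-\mathbf e$ on $A$. For $\tau\in[q^3,q]$ put
$$\Lambda=\log\frac1q,\qquad n=\begin{cases}q^{-p}&(k\ge3),\\ \Lambda^2&(k=2),\end{cases}\qquad\sigma=\frac\tau{Mn},$$
and define
$$\zeta=y_B-\frac12\log\sigma,\qquad H(\zeta)=-\log(1-\zeta^2),\qquad\bar x=-\frac12\log\sum_{j\in A}e^{-2x_j},\qquad\xi=\bar x-y_B.$$
A large value of $\xi$ means that all spins of $A$ are far from $B$, relative to the size of $B$. The constants $\eta,K,M$ below are fixed in the proof of Theorem 4.5.

**Algorithm 4.4.**

- **(I)** Rotate $m_1$ to $\mathbf e$ in time $\tau$ by Lemma 2.1. From now on use axial fields only.
- **(II)** If $r_B^2>\sigma$, take $v=-3\nu^2/(\eta\sigma)$; otherwise take $v=0$. Continue until $r_B^2=\sigma$.
- **(III)** Take $v=-KH'(\zeta)/\sigma$ until $\xi\ge\Lambda$.
- **(IV)** Take $v=1/\sigma$ for the time $t_*=\frac\sigma2\log(q/\sigma)$.

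Stop if (II) or (III) is not finished after time $\tau$.

**Theorem 4.5.** Let $N\ge3$ and $\alpha,\nu>0$, and let $\widetilde{\mathbf m}$ be a bit pattern. If $k\ne2$, then for small $\lambda$
$$c\lambda^\gamma\le V_\lambda\le C\lambda^\gamma.$$
If $k=2$, the same holds with the upper bound multiplied by $\log^2(1/\lambda)$ for $\delta=0$, and by $\log(1/\lambda)$ for $\delta>0$.

*Proof.* In view of Theorem 3.3 and Proposition 4.2, only the upper bounds for $k\ge2$ remain. We show that Algorithm 4.4 satisfies (4.3).

In Steps 1–4, the constants $C$ do not depend on $\eta$, $M$ or the parameter $L$ of Step 3. The symbol $o(\cdot)$ refers to $q\to0$ with these parameters fixed. Note that $\sigma=o(q)$ and $\log(1/\sigma)=O(\Lambda)=o(n)$. We restart the clock in each phase.

*Step 1: phases (I) and (II).* After (I) we have $\mathbb E|m_1-\mathbf e|^2\le Cq$. Axial fields do not act on $m_1$, so this bound also holds when the algorithm ends.

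Suppose that $r_B^2>\sigma$ at the start of (II). Apply Lemma 4.1 with $a=m_1\cdot m_j$ and with $\eta\sigma$ in place of $\sigma$. If the feedback were continued for the time $\tau$, we would have $\mathbb Er_B^2(\tau)\le C\eta\sigma$. We fix $\eta$ so that (II) fails with probability at most $1/10$.

If instead $r_B^2<\sigma$, then $\mathcal A^0r_B^2\ge c$ during (II). The expected duration is then at most $C\sigma=o(\tau)$.

*Step 2: phase (III) keeps $B$ at a fixed size.* For $|\zeta|<1$, (2.5) gives
$$|\nabla\zeta|^2+|\mathcal A^0\zeta|\le C/\sigma,\qquad X_u\zeta=v\,m_1\cdot\hat m_B=v(1+O(\sigma)).$$
Since $H''\le3+2H'^2$, we can fix $K$ so that
$$\mathcal A^uH(\zeta)\le\sigma^{-1}\big(C-H'(\zeta)^2\big).$$
The phase starts at $\zeta=0$. By localization, $\zeta$ never leaves $(-1,1)$, so the feedback defines a strong solution. If $\theta'\le\tau$ denotes the duration of (III), then
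$$\mathbb E\int_0^{\theta'}v^2dt\le\frac{C\tau}{\sigma^2},\qquad\mathbb E\int_0^{\theta'}|v|\,dt\le\frac{C\tau}\sigma.\tag{4.4}$$

*Step 3: phase (III) finishes in time.* By (4.1), $X_u\bar x=v$. Hence $X_u\xi=O(\sigma|v|)$.

Let $\pi_j=e^{-2(x_j-\bar x)}$. These weights sum to one, and $\pi_j\cosh^2x_j\le\cosh^2\bar x$. By (4.1),
$$|\nabla\bar x|^2+|\Delta\bar x|\le C\sum_{j\in A}\pi_j|\nabla x_j|^2\le C\cosh^2\bar x.$$
On $\{\xi\le\Lambda\}$ we have $r_B^2\le C\sigma\le Ce^{-\Lambda}$, and therefore
$$\sqrt\sigma\cosh\bar x\le C(e^{-\xi}+r_B^2e^\xi)\le C\varepsilon(\xi),\qquad\varepsilon(\xi):=e^{-\xi}+e^{\xi-\Lambda}.$$

The dilation with $v=1$ moves the spins of $B\setminus\{1\}$ with speed $O(\sqrt\sigma)$, and it changes $y_B$ at the rate $1+O(\sigma)$. Since $\bar x$ does not depend on these spins,
$$|\nabla\xi|^2\ge|\nabla_{B\setminus\{1\}}\,y_B|^2\ge c/\sigma.$$
It follows that $|\nabla\bar x|^2+|\Delta\bar x|\le C\varepsilon^2|\nabla\xi|^2$. Using $\Delta y_B=p|\nabla y_B|^2+O(1)$, we obtain
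$$\mathcal A^0\xi\ge-\frac{\nu^2}2\,\omega(\xi)|\nabla\xi|^2,\qquad\omega=p+C(\varepsilon+\varepsilon^2+\sqrt\sigma).$$
For $L\ge1$ we have $\int_{-L}^\Lambda(\omega-p)\,d\xi\le C_L$.

Let $\varphi:\mathbb R\to[0,1]$ be continuous, with $\varphi=0$ on $(-\infty,-L]$ and $\varphi=1$ on $[1-L,\infty)$. Define $\Phi$ by
$$\Phi''=\omega\Phi'+\varphi,\qquad\Phi=0\ \text{ on }(-\infty,-L].$$
For $-L\le\xi\le\Lambda$ we have $0\le\Phi'(\xi)\le C_L\int_{-L}^\xi e^{p(\xi-s)}ds$. Thus $0\le\Phi,\Phi'\le C_Ln$, both for $p>0$ and for $p=0$. The function $\Phi(\xi)$ is $C^2$ on the region under consideration, because $\Phi$ vanishes for very negative $\xi$. It satisfies
$$\mathcal A^u\Phi(\xi)\ge\frac c\sigma\varphi(\xi)-C_Ln\sigma|v|.$$
Dynkin's formula and (4.4) give
$$\mathbb E\int_0^{\theta'}\mathbf 1_{\{\xi\ge1-L\}}dt\le C_L\sigma n=\frac{C_L\tau}M.\tag{4.5}$$

If $\xi<1-L$, then some $j\in A$ satisfies
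$$|m_j-m_1|^2\le4e^{2x_j}\le4Ne^{2\xi}r_B^2\le\sigma':=Ce^{-2L}\sigma.$$
Apply (2.3) to the pairs $(1,j)$, with $\sigma'$ in place of $\sigma$. By (4.4),
$$\mathbb E\int_0^{\theta'}\mathbf 1_{\{\xi<1-L\}}dt\le C\sigma'\Big(\log\frac1{\sigma'}+\frac\tau{\sqrt{\sigma'}}+\frac\tau\sigma\Big)\le Ce^{-2L}\tau+o(\tau).\tag{4.6}$$
Choose first $L$ and then $M$ large. Then (4.5) and (4.6) give $\mathbb E\theta'\le\tau/10$. So (III) fails with probability at most $1/10$.

*Step 4: phase (IV).* Here $t_*=o(\tau)$ and $\mathcal A^ur_B^2\le2r_B^2/\sigma+C$. Hence
$$\mathbb Er_B^2(t_*)\le C\sigma e^{2t_*/\sigma}=Cq.$$

For the spins of $A$, put $h(t)=\log(\sqrt\sigma/q)-1+t/\sigma$. At the start of (IV) we have $x_j\ge\bar x\ge\Lambda+y_B\ge h(0)$. Also $h(t_*)=\Lambda/2-1$, and
$$\int_0^{t_*}\cosh^2h\,dt\le C\Big(\frac\sigma q+q^2\Big)=o(1).$$
As long as $h-x_j\le1$, (4.1) gives
$$(\partial_t+\mathcal A^u)(h-x_j)_+^3\le C\cosh^2h.$$
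So $h-x_j$ reaches $1$ with probability $o(1)$. Otherwise $|m_j+m_1|^2\le4e^{-2x_j}\le Cq$ at time $t_*$.

*Step 5: conclusion.* Steps 1–4 and Markov's inequality show that the algorithm ends with $\rho\le Cq$ with probability at least $1/2$. It lasts at most $4\tau$. Its energy is at most $C\tau/\sigma^2\le Cn^2/\tau$, with $\eta$ and $M$ now fixed. This proves (4.3).

We apply Lemma 4.3. For $k\ge3$ take $q=\lambda^\gamma$. For $k=2$ take $q=\lambda^{1/2}\log^2(1/\lambda)$ if $\delta=0$, and $q=\lambda^{1/4}\log(1/\lambda)$ if $\delta>0$. ∎

**Remark 4.6.** Damping, noise and feedback are all needed. Consider a pattern with $k\ge1$ and the blank initial state $(\mathbf e,\dots,\mathbf e)$.

- If $\alpha=0$, Step 1 of Theorem 3.3 holds with $R=0$. By Lemma 3.1, no control has small accuracy.
- If $\nu=0$ and $\mathbf b$ is tangent to the diagonal of $\mathcal M$, all spins remain equal. This is the case for identical particles with isotropic exchange.
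- If $u$ is deterministic and $\mathbf b=0$, the spins are independent and identically distributed. Hence $\mathbb P(\rho(\mathbf m(t))\ge1)\ge3/4$ for all $t$. For general $\mathbf b$, the Girsanov density that removes $\mathbf b$ has a second moment bounded independently of $u$. So this probability still has a positive lower bound.

## 5. General target profiles

For a general target we wait until all cross-ratios are nearly correct, and then apply a Möbius transformation.

**Theorem 5.1.** Let $N\ge3$, $\alpha,\nu>0$ and $N'=\max(N,6)$. For every $\widetilde{\mathbf m}\in\mathcal M$ and small $\lambda$,
$$V_\lambda\le C\lambda^{1/(2N'-6)}\quad(\delta=0),\qquad V_\lambda\le C\lambda^{1/(2N'-4)}\quad(\delta>0).$$
For even $N\ge6$, both orders are attained by the bit patterns with $k=N/2$.

*Proof.* The last assertion follows from Theorem 4.5. By Lemma 4.3, it remains to show that every target is $n$-writable with $n=q^{4-N'}$.

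*Step 1: targets with at most two values.* Such a target is the image of a bit pattern under a Möbius transformation. By Lemma 2.1, it suffices to write the pattern. For $k\ge2$ we use Algorithm 4.4, whose parameter $n$ is at most $q^{4-N'}$. For $k\le1$ we use the feedback of (4.2), with $\sigma=q\tau$, for the time $\tau$. It gives $\mathbb E\rho\le Cq$ with energy at most $Cq^{-2}/\tau$.

*Step 2: coordinates.* Now let $\widetilde m_1,\widetilde m_2,\widetilde m_3$ be distinct. Choose $\mathbf e$ such that $-\mathbf e$ is not a target value. Let $z_j\in\mathbb C$ be the stereographic coordinate of $m_j$ that maps $\mathbf e$ to $0$ and $-\mathbf e$ to $\infty$. Let $\tilde z\in\mathbb C^N$ be the coordinates of the target. For $u=-(v/\alpha)\mathbf e$, equation (1.1) becomes
$$dz_j=\big(\mu vz_j+\beta_j(z)\big)dt+\frac\nu2(1+|z_j|^2)\,d\widehat W_j.\tag{5.1}$$
Here $\operatorname{Re}\mu=1$, the $\beta_j$ are smooth, and the $\widehat W_j$ are independent planar Brownian motions.

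For $Z$ in a small closed ball $\mathcal U$ about $\tilde z$, let $\Gamma_Z$ be the Möbius transformation that maps $Z_j$ to $\tilde z_j$ for $j\le3$. Define
$$\Theta(Z)=\big(\Gamma_Z(Z_j)-\tilde z_j\big)_{j\ge4},\qquad\mathcal T=\{Z\in\mathcal U:|\Theta(Z)|\le\sqrt q\}.$$
Since $\Gamma_{\tilde z}$ is the identity, $(Z_1,Z_2,Z_3,\Theta)$ are smooth bi-Lipschitz coordinates on $\mathcal U$ if this ball is small. In particular, $\mathcal T$ has volume at least $cq^{N-3}$.

*Step 3: waiting.* Put $\sigma=\tau/(Mn)$, $v=-3\nu^2/\sigma$ and $Z=z/\sqrt\sigma$. Since $\tau/\sigma\ge n\ge q^{-2}$, Lemma 4.1 provides a constant $K$, independent of $M$, such that
$$\mathbb P(|Z(t)|>K)\le1/10\qquad(t\ge\tau)$$
for small $q$. We enlarge $K$ so that $\mathcal U\subset\{|Z|\le K\}$.

Use the time variable $s=t/\sigma$, and kill $Z$ when $|Z|=K+1$. By (5.1), this is a uniformly elliptic diffusion whose coefficients are bounded and Lipschitz, uniformly in $\sigma$. Aronson's estimates [4] state that its transition density satisfies
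$$\mathsf p_s(Z,Z')\le Cs^{-N}e^{-c|Z-Z'|^2/s}\quad(0<s\le2),\qquad\mathsf p_s(Z,Z')\ge c\quad(1\le s\le2,\ |Z|,|Z'|\le K).$$

By the lower estimate, a path that starts in $\{|Z|\le K\}$ spends an expected time of at least $cq^{N-3}$ in $\mathcal T$ during $[0,2]$. For a path that starts in $\mathcal T$, the upper estimate bounds this expected time by
$$C\int_0^2\min\big(1,(q/s)^{N-3}\big)\,ds.$$
This is at most $Cq$ for $N\ge6$, and at most $C$ for every $N\ge3$. By the strong Markov property, a path that starts in $\{|Z|\le K\}$ therefore hits $\mathcal T$ during $[0,2]$ with probability at least $c/n$.

The interval $\tau\le t\le2\tau$ contains $\lfloor Mn/2\rfloor$ consecutive intervals of length $2$ in the variable $s$. Let $\pi$ be the probability that $\mathcal T$ is hit in none of them. Each interval is the first to contain a hit with probability at least $(c/n)(\pi-1/10)$. These probabilities sum to at most one, so $\pi\le1/5$ for large $M$. We wait for the first hit in $[\tau,2\tau]$, and stop if there is none. The energy is at most $C\tau/\sigma^2\le Cn^2/\tau$.

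*Step 4: expansion.* At the hitting time, with $Z\in\mathcal T$, restart the clock. Apply $v=1/(q\sigma)$ for the time $t_*=\frac12q\sigma\log(1/\sigma)\le\tau$. The energy is at most
$$\frac{C\log(1/\sigma)}{q\sigma}\le\frac{Cn}\sigma\le\frac{Cn^2}\tau.$$
Put $Y(t)=\sigma^{-1/2}e^{-\mu vt}z(t)$, so that $Y(0)=Z$. As long as $|Y-Z|\le1$, we have $|z|\le K+1$. On this time interval, (5.1) shows that $Y$ has quadratic variation at most $C/(\sigma v)=Cq$, and total drift at most $Cq\sqrt\sigma$. By Doob's inequality, with probability at least $9/10$,
$$z(t_*)=e^{\mathrm i\phi}\big(Z+O(\sqrt q)\big),$$
where $\phi$ is a deterministic angle.

Finally, apply Lemma 2.1 to the transformation $w\mapsto\Gamma_Z(e^{-\mathrm i\phi}w)$. These transformations lie in a fixed compact set. Since $|\Theta(Z)|\le\sqrt q$, we end with $\rho\le Cq$ with probability at least $1/2$. This proves (4.3). ∎

**Remark 5.2.** We have not determined the power of the logarithm for $k=2$. For targets with three or more values we prove only the upper bound of Theorem 5.1, and their exact exponents remain open.
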